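# The null distribution of the likelihood ratio test for row and column dependence with a fixed number of replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational data often consist of a few large matrices. Dependence among their rows and columns can be assessed with a likelihood ratio test in the matrix normal model, but the null distribution has had to be simulated. We derive its limit for $p$ independent, identically distributed mean-zero Gaussian $m\times n$ matrices, when $p$ is fixed, the dimensions grow, and $p-m/n-n/m$ is bounded below by a positive constant. This range extends to the threshold for a unique maximum likelihood estimate, and includes square matrices for every $p\ge3$. The statistic is asymptotically normal, with centering and variance given by two explicit tridiagonal matrices. The proof solves the limiting likelihood equations by a convergent noncommutative series. We also obtain the limiting power against correlation matrices with bounded log-determinants.

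**Key words:** Matrix normal; hypothesis testing; maximum likelihood; operator scaling; free probability

## 1 Introduction

Trade flows, migration counts and other relational measurements are usually recorded for many objects but on few occasions. A standard model for such data takes $Y_1,\dots,Y_p$ to be independent $N_{m\times n}(0,\Sigma_{\rm r},\Sigma_{\rm c})$ matrices, so that ${\rm vec}(Y_i)$ has covariance $\Sigma_{\rm c}\otimes\Sigma_{\rm r}$. For square matrices, Volfovsky and Hoff (2013) proposed the likelihood ratio test of

$$H_0:\ \Sigma_{\rm r}\text{ and }\Sigma_{\rm c}\text{ are diagonal}$$

against the unrestricted model. They showed that the null distribution is free of nuisance parameters and approximated it by simulation. Wilks' theorem does not apply when $p$ is fixed, because the number of parameters is proportional to the number of observed entries.

Much is now known about the maximum likelihood estimate (MLE). Computing it is the operator scaling problem of Gurvits (2004); see Améndola et al. (2021). Following Drton et al. (2021), Derksen and Makam (2021) determined when it exists and is unique. Franks et al. (2026) and He and Cheng (2026) bounded its error, the latter when $p$ exceeds a large constant times $\max(m/n,n/m)$. Such bounds do not determine even the leading constant in the test statistic.

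For vector data, high-dimensional likelihood ratio statistics have normal limits (Bai et al., 2009; Jiang and Yang, 2013). There are also central limit theorems for spectral statistics of sample covariance matrices under separable dependence (Hazarika and Paul, 2026; Ren et al., 2026). All of these concern explicit functions of the data. The matrix normal MLE is instead defined by coupled nonlinear matrix equations, and is inconsistent in operator norm when $p$ is fixed.

In this article we find the limiting null distribution for fixed $p$, whenever $p-m/n-n/m$ stays above a positive constant. To our knowledge, no limit law for the statistic was previously available in this range. The main step is an explicit solution of the likelihood equations in the large-matrix limit. Its coefficients are moments of the free sphere, a noncommutative analogue of the uniform distribution on a sphere (Banica and Goswami, 2010). To pass from this solution to the distribution of the statistic, we use a regularized form of a determinant formula of Mai and Speicher (2024).

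Section 2 gives the null distribution and solves the limiting equations. Section 3 treats power, and Section 4 gives extensions and a numerical comparison. A discussion follows in Section 5. The remaining proofs are in the Appendix.

## 2 Likelihood ratio test

### 2.1 Likelihood equations

Put $N=\sqrt{mn}$, $\alpha=m/N$ and $\beta=n/N$, so that $\alpha\beta=1$. Throughout, $p$ is fixed, $N\to\infty$, and

$$\Delta:=p-\alpha^2-\beta^2\ \ge\ \Delta_0>0. \tag{1}$$

The ratio $m/n$ need not converge. Positive constants $c,C$ depend only on $p$ and $\Delta_0$, and may change between occurrences. Unmarked norms of matrices and operators are operator norms.

Let $e_0,e_1$ be the projections onto the two summands of $\mathbb R^m\oplus\mathbb R^n$. Define

$$S_i=\begin{pmatrix}0&Y_i\\Y_i^t&0\end{pmatrix},\qquad \omega=\beta e_0+\alpha e_1,\qquad \Phi_S(M)=\omega^{-1}\sum_iS_iMS_i .$$

For $M=(pN\Sigma_{\rm r})^{-1}\oplus\Sigma_{\rm c}^{-1}$, minus twice the log likelihood is a constant plus $pN\,l(M)$, where

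$$l(M)=\tfrac12\sum_i{\rm tr}(MS_iMS_i)-{\rm tr}(\omega\log M).$$

Let $L$ be the minimum of $l$ over positive definite block diagonal matrices, and $L_0$ its minimum over positive diagonal matrices. The likelihood ratio statistic is

$$T=pN(L_0-L).$$

When $m^2+n^2<pmn$, the MLE of $\Sigma_{\rm c}\otimes\Sigma_{\rm r}$ exists and is unique almost surely (Derksen and Makam, 2021, Theorem 1.2). The same theorem shows that existence or uniqueness fails when $m^2+n^2>pmn+1$. Under (1), the minimizer $\hat M$ is therefore unique up to reciprocal scaling of its blocks, and it satisfies

$$\hat M^{-1}=\Phi_S(\hat M). \tag{2}$$

The statistic is unchanged by rescaling rows and columns. Under $H_0$ we may thus take the entries of the $Y_i$ to be independent $N(0,1/N)$ variables. We do so except when discussing power.

### 2.2 Limiting null distribution

Let $\omega_j=\beta$ for even $j$ and $\omega_j=\alpha$ for odd $j$. Starting from $d_0=1$ and $d_{-1}=\gamma_{-1}=\gamma'_{-1}=0$, define

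$$d_{j+1}=pd_j-d_{j-1},\qquad \gamma_j=\omega_jd_j-\gamma_{j-1},\qquad \gamma'_j=\omega_{j+1}d_j-\gamma'_{j-1}.$$

These numbers are positive for $j\ge0$ under (1). Let $J$ and $\tilde J$ be the symmetric tridiagonal matrices indexed by $0,1,2,\dots$, with zero diagonal and

$$J_{j,j+1}=\frac{\gamma_j}{\sqrt{d_jd_{j+1}}},\qquad \tilde J_{j,j+1}=\sqrt{\frac{\gamma_j\gamma'_j}{d_jd_{j+1}}}.$$

Set

$$
\begin{aligned}
\mu&=1+\log p+(\log\tilde J^2)_{00},\\
b&=-\frac{\alpha+\beta}{p}+\sum_{k\ge1}\frac{\alpha}{2k}\sum_{j=0}^k(J^{2k})_{0,2j}\,\frac{d_j-d_{j-1}}{\sqrt{d_{2j}}},\\
\sigma^2&=2\alpha^2\sum_{k\ge2}\frac{(J^{2k})_{00}}{k}.
\end{aligned}
$$

Here $(\log\tilde J^2)_{00}$ is the integral of $\log x^2$ against the spectral measure of $\tilde J$ at coordinate $0$. The proofs show that it is finite, that both series converge geometrically, and that $c\le\sigma\le C$.

**Theorem 1.** *Under $H_0$ and (1), with $p$ fixed and $N\to\infty$,*

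$$\frac{T-pN^2\mu-pNb}{pN\sigma}\ \xrightarrow{d}\ N(0,1).$$

A proof is given in the Appendix. It rests on the following description of the MLE.

### 2.3 Maximum likelihood estimates in the limit

We work in von Neumann algebras with a faithful normal trace $\tau$ and projections $e_0+e_1=1$ such that $\tau(e_0)=\alpha$ and $\tau(e_1)=\beta$. A *graded tuple* consists of self-adjoint elements $x_1,\dots,x_p$ with $x_ie_0=e_1x_i$. An example is $S$, with $\tau={\rm tr}/N$. We define $\omega$ and $\Phi_x$ as before. For a word $w=w_1\cdots w_k$ in the letters $1,\dots,p$, write $x_w=x_{w_1}\cdots x_{w_k}$ and $|w|=k$.

Identify a pairing of $\{1,\dots,k\}$ with the tensor that equals one on words whose paired letters agree, and zero on other words. A tensor is *planar* if it is a real linear combination of noncrossing pairings. Concatenation, rotation, reversal and contraction of adjacent letters all preserve planarity.

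A graded tuple is *planar* if its moment tensors $w\mapsto\tau(e_jx_w)$ are planar. It is *balanced* if $\sum_ix_i^2=\omega$. Equation (2) says that the whitened data $\hat M^{1/2}S_i\hat M^{1/2}$ are balanced. On tensor products we write

$$f=e_1\otimes e_0+e_0\otimes e_1 .$$

**Lemma 1.** *A planar balanced tuple $u$ exists, and its moments are unique. Let $K=\sum_iu_i\otimes u_i$. The normalized spectral measures of $K$ at $e_0\otimes e_0$ and $e_0\otimes e_1$ are those of $J$ and $\tilde J$ at coordinate $0$. Moreover, $\|J\|$ and $\|(1-f)K\|$ are at most some $\rho<1$ depending only on $p$ and $\Delta_0$.*

The tuple $u$ is a rectangular version of the free sphere. The lemma is proved in the Appendix.

At a fixed ratio $m/n$, the tuple $S$ converges in moments to a planar tuple $s$ of graded semicircular elements. On Fock space, $s_i=\ell_i+\ell_i^*$, where $\ell_i$ exchanges the two blocks and $\ell_i^*\ell_j=\delta_{ij}\omega$; see Guionnet et al. (2010) for such models. The Wick polynomials in $s$ are defined by

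$$W_\emptyset=1,\qquad W_i=s_i,\qquad s_iW_{jw}=W_{ijw}+\delta_{ij}\,\omega W_w. \tag{3}$$

The elements $e_jW_w$ are orthogonal in $L^2(\tau)$, and have norm one there when $|w|$ is odd.

**Theorem 2.** *Under (1), the series*

$$
\begin{aligned}
a&=\Delta^{-1/2}\sum_{k\ge0}(-1)^k\sum_{|w|=2k}\big[\alpha\,\tau(e_1u_w)e_0+\beta\,\tau(e_0u_w)e_1\big]W_w,\\
g_i&=\sum_{k\ge0}(-1)^k\sum_{|w|=2k+1}\tau(e_0u_iu_w)\,e_0W_w
\end{aligned}
$$

*converge geometrically in norm. They satisfy $c\le a\le C$ and*

$$a^{-1}=\Phi_s(a),\qquad e_0as_ia=g_i .$$

*Proof.* **Convergence and positivity.** By (3), $W_w$ is the sum of the $|w|+1$ products in which an initial segment of $w$ supplies creation operators and the rest supplies annihilation operators. Bounding each of these separately gives the inequality of Bożejko (1991),

$$\Big\|\sum_{|w|=k}h(w)W_w\Big\|\le C(k+1)\|h\|_2 .$$

By Lemma 1,

$$\sum_{|w|=k}\tau(e_ju_w)^2=(\tau\otimes\tau)\big((e_j\otimes e_j)K^k\big)\le C\rho^k .$$

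Hence both series converge geometrically.

Let $\mathcal U_0=1$, $\mathcal U_1=x$ and $\mathcal U_{k+1}=x\,\mathcal U_k-\mathcal U_{k-1}$. Put $X=f\sum_iu_i\otimes s_i$. Since $f(\omega\otimes\omega)=f$, equation (3) gives

$$f\,\mathcal U_k(X)=f\sum_{|w|=k}u_w\otimes W_w. \tag{4}$$

Thus $\sqrt\Delta\,\omega a=\sum_k(-1)^k(\tau\otimes{\rm id})(f\,\mathcal U_{2k}(X))$. Taking traces in (4) shows that $X$ has the standard semicircle law in the corner $f$. For $0<t<1$ and $|x|\le2$,

$$\sum_k(-t)^k\mathcal U_{2k}(x)=\frac{1-t}{(1-t)^2+tx^2}>0 .$$

Letting $t\uparrow1$ proves $a\ge0$.

**The product identity.** For words $x,y$, write

$$[x,y;Z]=(\tau\otimes\tau)\big((e_1u_x\otimes e_0u_y^*)Z\big).$$

Expand $\Delta e_0as_ia$ by (3). There are three kinds of terms.

* The middle letter $i$ is not contracted. Then nothing is contracted.
* It is contracted to the left, inside $r\ge0$ further nested pairs. If $x$ and $y$ are the surviving left and right words, the weight is $(\alpha\omega_{|x|})^{1/2}$. Summing the contracted letters gives $[x,y;K^r(u_i\otimes1)]$.
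* It is contracted to the right in the same way. The weight is $(\beta\omega_{|x|})^{1/2}$, and the sum is $[x,y;K^r(1\otimes u_i)]$.

The weights follow because the factors contributed by nested pairs alternate between $\alpha$ and $\beta$. The last two kinds have relative sign $(-1)^{r+1}$. In them $|x|+|y|$ is odd, so $K$ acts in the corner $1-f$, where $1+K$ is invertible. With the inverse taken in that corner, put

$$D_i=\sqrt\alpha\,u_i\otimes1+\sqrt\beta\,1\otimes u_i,\qquad Z_i=(1+K)^{-1}(1-f)D_i .$$

For odd $|w|$, the coefficient of $e_0W_w$ is then $(-1)^{(|w|-1)/2}\zeta(i,w)$, where

$$\zeta(i,w)=\sum_{w=xiy}[x,y;1]-\sum_{w=xy}\omega_{|x|}^{1/2}[x,y;Z_i]. \tag{5}$$

The tensor $\zeta$ is planar, since each term joins two planar tensors without crossings. We claim that $\zeta(i,w)=\Delta\,\tau(e_0u_iu_w)$.

For $|w|=1$, both sides are multiples of $\delta_{iw}$. Balance gives

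$$\sum_iD_i(e_1\otimes e_0)D_i=(1-f)(1+K),$$

so $\sum_i\zeta(i,i)=p-(\tau\otimes\tau)(1-f)=\Delta$. Since $\sum_i\tau(e_0u_i^2)=1$, the claim holds in this case.

Next take $w=xjjy$ in (5) and sum over $j$. The terms in which both copies of $j$ lie in one factor give $\omega_{|x|}^{-1}\zeta(i,xy)$, if we count only one of the two cuts immediately before and after $jj$. What remains of the first sum is

$$[x,y;u_i\otimes1+1\otimes u_i]=\omega_{|x|}^{-1/2}[x,y;D_i],$$

because parity makes one of the two summands vanish. The omitted cut and the cut between the two copies of $j$ together contribute $-\omega_{|x|}^{-1/2}[x,y;(1+K)Z_i]$. These remainders cancel, and so

$$\sum_j\zeta(i,xjjy)=\omega_{|x|}^{-1}\zeta(i,xy).$$

By balance, $\tau(e_0u_iu_w)$ obeys the same recursion. By induction, the difference of the two sides of the claim is killed by every adjacent contraction within $w$. For $|w|\ge3$, every noncrossing pairing of $iw$ joins two adjacent letters of $w$. The difference is therefore planar and orthogonal to all planar tensors, so it is zero. This proves $e_0as_ia=g_i$.

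**The likelihood equation.** By (4),

$$g_i=\sum_k(-1)^k(\tau\otimes{\rm id})\big((u_i\otimes e_0)f\,\mathcal U_{2k+1}(X)\big).$$

Since $x\,\mathcal U_{2k+1}=\mathcal U_{2k}+\mathcal U_{2k+2}$, telescoping gives $\sum_ig_is_i=\beta e_0$ and $\sum_is_ig_i=\alpha e_1$. These identities and their adjoints say that $a\Phi_s(a)=\Phi_s(a)a=1$. Finally, $\|\Phi_s(a)\|\le C$ gives $a\ge c$. $\square$

Let $a^{(k)}$ be the polynomial obtained by keeping the words of length at most $k$. It can be evaluated at the data.

**Theorem 3.** *Assume (1), and let the entries of the $Y_i$ be independent $N(0,1/N)$. There are $c_1,c_2>0$ such that, with $k=\lfloor c_1\log N\rfloor$ and with probability at least $1-CN^{-1/2}$, the MLE can be normalized to satisfy*

$$\|\hat M-a^{(k)}(S)\|\le N^{-c_2}.$$

A proof is in the Appendix.

## 3 Power calculations

Let $R_{\rm r}$ and $R_{\rm c}$ be the correlation matrices of $\Sigma_{\rm r}$ and $\Sigma_{\rm c}$, and put

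$$\delta=-\beta\log|R_{\rm r}|-\alpha\log|R_{\rm c}|\ge0 .$$

**Theorem 4.** *Under (1), along any sequence of matrix normal alternatives with $\delta$ bounded,*

$$\frac{T-pN^2\mu-pNb}{pN\sigma}-\frac{\delta}{\sigma}\ \xrightarrow{d}\ N(0,1).$$

The test that rejects when the standardized statistic exceeds $z$ thus has power $\Pr(N(0,1)>z-\delta/\sigma)+o(1)$.

Consider two families studied by Volfovsky and Hoff (2013), with $m=n$, $R_{\rm c}=I$ and now $p\ge3$. If only one pair of rows is correlated, with correlation $r$, then $\delta=-\log(1-r^2)$. The test retains nontrivial power against this single correlation as $m$ grows. If the rows are exchangeable with correlation $\theta/m$, where $\theta>-1$, then $\delta\to\theta-\log(1+\theta)$.

## 4 Extensions and an application

**Unknown mean and elliptical data.** If the replicates share an unknown mean matrix, orthonormal contrasts reduce them to $p-1$ mean-zero replicates. The limit for $T/(pN)$ then holds with $p-1$ in place of $p$ in (1) and in $\mu,b,\sigma$. Since $T$ is scale invariant, Theorem 1 also holds when the entire sample has a centered elliptically contoured density with the null scatter matrix.

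**Square matrices.** When $m=n$, we have $J=\tilde J$. The construction in Appendix A.1, applied to the balanced $1\times1$ data $(1,0,\dots,0)$, identifies their spectral measure with the law of a generator of the free orthogonal quantum group. Its density was computed by Banica et al. (2009, Theorem 5.1). Let $q\in(0,1)$ solve $q+q^{-1}=p$. Integrating $\log x^2$ against their Fourier series gives

$$\mu=1+\log\frac{p}{p+2}-2(1-q)^2\sum_{r\ge1}\frac{(-q)^{r-1}}{r\,[1+(-q)^{r-1}]\,[1+(-q)^{r+1}]}.$$

Thus $T/m^2$ converges in probability to $p\mu$, which is about $1.149$ for $p=3$ and $1.027$ for $p=13$. Wilks' approximation has $m(m-1)$ degrees of freedom. In both cases, its probability of falsely rejecting tends to one.

**Trade data.** The trade example of Volfovsky and Hoff has $m=26$ and $p=13$. Here $\mu\approx0.07898$, $b\approx-0.0738$ and $\sigma\approx0.1117$, giving a 95% quantile of about $731$. Their simulated quantile is $729.8$, while the chi-squared quantile is $710.4$. The comparison is only illustrative, because their statistic also allows for missing diagonals and heteroscedastic replicates.

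## 5 Discussion

In the range (1), a fixed number of replicates suffices for an explicit asymptotic theory of the likelihood ratio test. The correction to Wilks' approximation can be of the same order as the statistic. For square matrices, its leading term is a logarithmic integral of the free hyperspherical law, which takes the place of the Marchenko–Pastur law in the theory for vector data.

Our results do not cover $p\le2$, the boundary regime $\Delta\to0$, missing entries or heteroscedastic replicates. Near the boundary, the bound $\rho<1$ of Lemma 1 is no longer uniform, and a different normalization may be needed.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We use the following standard facts about the Temperley–Lieb algebra, valid for $p\ge2$ (Wenzl, 1987; Banica, 1996). Let $\mathcal H_j\subset(\mathbb R^p)^{\otimes j}$ consist of the tensors killed by all adjacent contractions, and let $\Pi_j$ be the orthogonal projection onto it.

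* The dimension of $\mathcal H_j$ is $d_j$. An orthogonal $p\times p$ matrix $O$ acts on it with trace $\mathcal U_j({\rm tr}\,O)$.
* The partial trace of $\Pi_j$ over its first factor is $(d_j/d_{j-1})\Pi_{j-1}$.
* There is an orthogonal decomposition
$$(\mathbb R^p)^{\otimes k}\cong\bigoplus_j\mathcal H_j\otimes\mathcal M_{kj}. \tag{6}$$
A basis of $\mathcal M_{kj}$ is indexed by the noncrossing partial pairings of $k$ points with $j$ unpaired points, none under an arc. Planar operators act only on the factors $\mathcal M_{kj}$.

Balance determines the inner product of a moment tensor with every noncrossing pairing. This proves uniqueness.

For existence, take the self-adjoint generators $o_{ij}$ of the free orthogonal quantum group. They satisfy $\sum_io_{ij}o_{ik}=\delta_{jk}$. Under the tracial Haar state, the matrix of moments of $o_{w_1w'_1}\cdots o_{w_kw'_k}$ is the orthogonal projection onto planar tensors (Banica et al., 2009, Section 2). If $U$ is the whitened tuple of any data set with an MLE, then $u_i=\sum_jo_{ij}\otimes U_j$ is planar and balanced.

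With $q$ as in Section 4, we have $d_j\asymp q^{-j}$ and $d_{j-1}\le qd_j$. Condition (1) gives $\omega_j^2\ge q+c$. Hence

$$\gamma_j=\omega_j(d_j+d_{j-2}+\cdots)-\omega_j^{-1}(d_{j-1}+d_{j-3}+\cdots)\ge cd_j,$$

and likewise for $\gamma'_j$.

For $h\in\mathcal H_j$, put $u_h=\sum_wh(w)u_w$. Only the fully nested pairing contributes to $\tau(e_0u_h^*u_{h'})$. This inner product is therefore zero between different levels $j$, and equals $y_j\langle h,h'\rangle$ on level $j$, for some $y_j\ge0$. By balance, every word of length $j$ reduces to terms of level at most $j$.

As long as $y_j>0$, set $\varphi_h=u_he_0/\sqrt{y_j}$ and $t_j=\sqrt{y_{j+1}/y_j}$. Self-adjointness of $u_i$ gives

$$u_i\varphi_h=t_j\varphi_{\Pi_{j+1}(i\otimes h)}+t_{j-1}\varphi_{h(i,\cdot)},$$

where $i$ also denotes a standard basis vector. Sum the squared norms over $i$ and over an orthonormal basis of $\mathcal H_j$. The result is

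$$t_j^2d_{j+1}+t_{j-1}^2d_j=\omega_jd_j .$$

Thus $t_j^2d_{j+1}=\gamma_j$, and all $y_j$ are positive by induction. Starting from $e_1$ replaces $\gamma$ by $\gamma'$.

Let $\Omega_j=d_j^{-1/2}\sum_h\varphi_h\otimes\varphi_h$, summed over an orthonormal basis. In $K\Omega_j$, the terms that raise one level and lower the other vanish, because $\Pi_{j+1}$ kills $\sum_ii\otimes i\otimes h'$. The partial trace identity now shows that $K$ acts on the orthonormal vectors $\Omega_j$ as $J$. In particular,

$$\sum_{|w|=k}u_we_0\otimes u_we_0=\alpha\sum_j(J^k)_{0j}\Omega_j. \tag{7}$$

Starting one factor from $e_1$ gives $\tilde J$. Starting both from $e_1$ gives $J$ with $\gamma'$ in place of $\gamma$.

Finally, $J$ is the symmetrized transition matrix of the walk on $\{0,1,\dots\}$ with conductances $\gamma_j$. A finite set with largest element $j$ has volume at most $Cd_j$ and boundary conductance at least $cd_j$. Cheeger's inequality gives $\|J\|\le1-c$, and the same holds with $\gamma'$. Since the trace is faithful, $\|(1-f)K\|\le1-c$. $\square$

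### A.2 Comparison with the limit

Fix a large constant $C_0$ and let $\mathcal E=\{\max_i\|S_i\|\le C_0\}$, so that $\Pr(\mathcal E^c)\le e^{-cN}$. The next lemma adapts the polynomial method of Chen, Garza-Vargas and van Handel (2024). Polynomials may involve $e_0$ and $e_1$. Call a polynomial *bounded by* $\Lambda$ if its norm is at most $\Lambda$ on all graded matrix tuples of norm at most $C_0$, with arbitrary block sizes.

**Lemma 2.** *(a) Let $Z$ be a self-adjoint polynomial of degree at most $k\ge1$, bounded by $1$, with coefficients in a tracial algebra of total trace at most $C$. There is a distribution $\nu$ on $[-1,1]$, depending only on $Z$ and $\alpha$ and continuous in the $C^{10}$ norm, such that*

$$\big|\mathbb E[1_{\mathcal E}(\tau\otimes{\rm tr})h(Z(S))]-N(\tau\otimes\tau)h(Z(s))-\nu(h)\big|\le Ck^8\|h\|_{C^{10}}/N .$$

*(b) If $Q$ has scalar coefficients, has degree at most $k$ and is bounded by $\Lambda\ge1$, then for $0<\eta<1$,*

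$$\Pr\big(\|Q(S)\|>\|Q(s)\|+\eta\big)\le Ck^8(\Lambda/\eta)^{10}/N .$$

*Proof.* First let $h$ be the $j$th Chebyshev polynomial of the first kind, and put $D=jk$. Consider $m'\times n'$ Gaussian data with entry variance $\alpha/m'$, where $n'\le2\beta^2m'$. By Wick's formula,

$$\mathbb E(\tau\otimes{\rm tr})h(Z)=m'P(n'/m',1/m')$$

for a polynomial $P$ of degree at most $D$ in each variable.

On $\mathcal E$, the trace is at most $Cm'$ in absolute value. Off $\mathcal E$, polynomial extrapolation along a ray bounds it by $Cm'(2\max_i\|S_i\|/C_0)^D$. Gaussian tails show that the contribution of $\mathcal E^c$ is $O(e^{-cm'})$ when $m'\ge CD$. So $|P|\le C$ at these points.

By Markov's polynomial inequality, a polynomial of degree $D$ that is bounded on an $|I|/(4D^2)$-dense subset of an interval $I$ is bounded by twice as much on $I$. Apply this to the first variable for each $m'\ge m_0:=\lceil CD^2\rceil$, and then to the second variable. We obtain $|P(\beta^2,y)|\le C$ for $0\le y\le1/m_0$. Markov's inequality then bounds its first two derivatives by $CD^4$ and $CD^8$.

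Define $\nu(h)=\partial_yP(\beta^2,0)$. Taylor's theorem gives an error of at most $CD^8/N$ when $m\ge m_0$. For $m<m_0$ the same bound holds, since each of the three terms is $O(N+D^4)$. A $C^{10}$ function has Chebyshev coefficients $O(j^{-10}\|h\|_{C^{10}})$, so summation proves (a).

For (b), apply (a) to the self-adjoint $2\times2$ dilation of $Q/\Lambda$. Choose $h\ge0$ equal to zero for $\Lambda|x|\le\|Q(s)\|+\eta/2$ and to one for $\Lambda|x|\ge\|Q(s)\|+\eta$. It suffices to show that $\nu(h)=0$.

Norms of fixed polynomials in independent GOE matrices and deterministic projections of fixed relative rank converge to their free limits (Fan et al., 2021). This applies to $S$ along the sizes $(tm,tn)$ as $t\to\infty$. The function $\|Q(S)\|$ is Lipschitz on the convex set $\mathcal E$. Gaussian concentration therefore makes the expectation in (a) exponentially small along these sizes. The free term is zero, so $\nu(h)=0$. $\square$

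### A.3 Proof of Theorem 3

We need an expansion property of the data. The use of expansion to control scalings goes back to Kwok et al. (2019) and Franks and Moitra (2020).

Call $(x,y)\in(0,1]^2$ *$\theta$-admissible* if $1-x\le(1+\theta)y$ and $1-y\le(1+\theta)x$.

**Lemma 3.** *There is $\theta\in(0,1)$ such that, with probability at least $1-e^{-cN}$,*

$$\sum_i\|PY_iQ\|_F^2\ge cNxy \tag{8}$$

*for all orthogonal projections $P,Q$ of ranks $xm,yn$ with $(x,y)$ $\theta$-admissible.*

*Proof.* Fix the ranks and put $D=pN^2xy$. The two Grassmannians have total dimension

$$m^2x(1-x)+n^2y(1-y)\le(1+\theta)(\alpha^2+\beta^2)N^2xy\le(1-c)D,$$

provided $\theta$ is small. Their product has a $t$-net in operator norm of size at most $(C/t)^{(1-c)D}$ (Szarek, 1982).

On $\mathcal E$, moving to the net changes $PY_iQ$ by a matrix of norm at most $Ct$ and rank at most $2\min(xm,yn)\le CNxy$. Hence, if the left side of (8) is at most $t^2Nxy$, it is at most $Ct^2Nxy$ at some point of the net. At a fixed point it has law $\chi^2_D/N$, so this has probability at most $(Ct)^D$. For a small constant $t$, the union bound is at most $e^{-D}\le e^{-cN}$. Now sum over the ranks. $\square$

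Property (8) is preserved, with a different $c$, by left and right multiplication by matrices with bounded norms and inverses. To see this, replace $P$ and $Q$ by the projections onto the transformed ranges.

For a tuple $V$ of $m\times n$ matrices and a choice of orthonormal bases, define a measure $\pi_V$ on $[0,1]^2$. It spreads mass $N^{-1}\sum_iV_i(r,s)^2$ uniformly over cell $(r,s)$ of the $m\times n$ grid. If $V$ satisfies (8), then

$$\pi_V([0,x]\times[0,y])\ge cxy \tag{9}$$

for all real $\theta'$-admissible $(x,y)$, where $\theta'=\theta/10$.

To check this, suppose by symmetry that $x\le y$. The left side is the mean of the same quantity at independent unbiased roundings $(\bar x,\bar y)$ to the grid. For large $N$, the rounded pair is $\theta$-admissible whenever $\bar x\ge(1-\theta')x$ and $1-\bar y\le(1+\theta')(1-y)$. The first event contributes at least $\theta'x$ to the mean of $\bar x$. The second has probability at least $\theta'/2$. Since $\bar y\ge1/3$, (9) follows.

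We now prove the theorem. The polynomial $a^{(k)}$ is bounded by $C^k$, and $\|a^{(k)}-a\|\le Ce^{-ck}$. Take $c_1$ small, and apply Lemma 2(b) with $\eta=e^{-k}$ to $C-a^{(k)}$ and $a^{(k)}\Phi(a^{(k)})-1$. With probability at least $1-CN^{-1/2}$, the matrix $M_0=a^{(k)}(S)$ satisfies

$$c\le M_0\le C,\qquad \|M_0^{1/2}\Phi_S(M_0)M_0^{1/2}-1\|\le\eta_N:=N^{-c}.$$

Let $V_i$ be the upper right block of $M_0^{1/2}S_iM_0^{1/2}$. Let $A\oplus B$ solve the likelihood equations for $V$, and put $V'_i=A^{1/2}V_iB^{1/2}$. Use eigenbases of $A$ and $B$, and write their eigenvalues as nonincreasing step functions $A(x)$ and $B(y)$ on $(0,1]$. The measure $d\pi_{V'}=A(x)B(y)\,d\pi_V$ has uniform marginals. The marginal densities of $\pi_V$ are within $\eta_N$ of one.

For $x+y=1$, put $I_1=[0,x]\times[0,y]$ and $I_2=(x,1]\times(y,1]$. The marginals give

$$\pi_{V'}(I_1)=\pi_{V'}(I_2),\qquad \pi_V(I_2)\le\pi_V(I_1)+2\eta_N\min(x,y).$$

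Let $x'=x-\theta'\min(x,y)/2$. By monotonicity,

$$\pi_V(I_1)+\Big(\frac{A(x')}{A(x)}-1\Big)\pi_V([0,x']\times[0,y])\le\frac{\pi_{V'}(I_1)}{A(x)B(y)}\le\pi_V(I_2).$$

Together with (9), this gives $A(x')/A(x)\le1+C\eta_N$. The map $x\mapsto x'$ leads from the last cell to the first in $O(\log N)$ steps. So $A$, and similarly $B$, has condition number $1+O(\eta_N\log N)$.

Both measures have total mass $1+O(\eta_N)$. After reciprocal scaling, therefore, $\|A\oplus B-1\|\le C\eta_N\log N$. The theorem follows from $\hat M=M_0^{1/2}(A\oplus B)M_0^{1/2}$. $\square$

### A.4 A regularized likelihood

Theorem 3 is not accurate enough to give $L$ within $o(1)$. For that purpose we extrapolate from a penalized problem. Define

$$H(S)=f\sum_is_i\otimes S_i,\qquad F_\varepsilon=\tfrac12(\tau\otimes{\rm tr})\big(f\log(\varepsilon^2+H(S)^2)\big).$$

Under the conditional expectation $\omega^{-1}(\tau\otimes{\rm id})$, the element $H(S)$ is operator-valued semicircular with covariance $\Phi_S$. Consequently

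$$M_\varepsilon=\varepsilon\,\omega^{-1}(\tau\otimes{\rm id})\big(f(\varepsilon^2+H(S)^2)^{-1}\big)$$

is the unique positive solution of

$$M_\varepsilon^{-1}=\varepsilon+\Phi_S(M_\varepsilon) \tag{10}$$

(Helton et al., 2007). The same holds with $s$ in place of $S$, and we call that solution $a_\varepsilon$. Moreover,

$$F_\varepsilon=l(M_\varepsilon)+\varepsilon\,{\rm tr}(\omega M_\varepsilon)-2N. \tag{11}$$

Indeed, both sides have derivative ${\rm tr}(\omega M_\varepsilon)$, and both equal $2N\log\varepsilon+o(1)$ as $\varepsilon\to\infty$. For square matrices, the case $\varepsilon=0$ is the formula of Mai and Speicher (2024).

By (10) and (11), the gradient $\nabla_{Y_i}F_\varepsilon$ is the upper right block of $2M_\varepsilon S_iM_\varepsilon$. Equation (10) gives $M_\varepsilon\le1/\varepsilon$ and $\|M_\varepsilon^{1/2}S_iM_\varepsilon^{1/2}\|\le C$. With the Gaussian Poincaré inequality, we obtain

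$$\|\nabla_{Y_i}F_\varepsilon\|\le C/\varepsilon,\qquad {\rm var}(F_\varepsilon)\le C/\varepsilon^2. \tag{12}$$

For a function of $\varepsilon$, let a bar denote the extrapolation

$$\bar F_\varepsilon=\sum_{j=1}^{41}(-1)^{j-1}\binom{41}{j}F_{j\varepsilon}.$$

The weights sum to one. Let $\mathcal G$ be the intersection of $\mathcal E$ with the events of Theorem 3 and Lemma 3, so that $\Pr(\mathcal G^c)\le CN^{-1/2}$.

**Lemma 4.** *On $\mathcal G$, for $0<\varepsilon\le c/\log^2N$,*

$$|\bar F_\varepsilon-(L-2N)|\le CN(\varepsilon\log^2N)^{41},\qquad \|M_\varepsilon S_iM_\varepsilon-\hat MS_i\hat M\|\le C\varepsilon\log N .$$

*Proof.* On symmetric block diagonal matrices use the inner product $\langle A,B\rangle={\rm tr}(\omega AB)/N$. Put $z=e_0-e_1$, and normalize $\hat M$ so that $\langle z,\hat M\rangle=0$. We still have $c\le\hat M\le C$. Let $U_i=\hat M^{1/2}S_i\hat M^{1/2}$. The map $\Phi_U$ is self-adjoint, positive and unital, and $\Phi_U(zA)=-z\Phi_U(A)$.

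In eigenbases of the blocks of $A$, the quantity $\langle A-\Phi_U(A),A\rangle$ is the Dirichlet form of the bipartite graph with edge weights $\pi_U$. Consider a vertex set containing fractions $x$ of the rows and $y$ of the columns. Passing to its complement if necessary, assume $x\ge y$. By (8), its boundary weight is at least $cx(1-y)\ge cv(1-v)$, where $v=(x+y)/2$ is its relative volume.

Cheeger's inequality now shows that the spectrum of $\Phi_U$ on $\{1,z\}^\perp$ lies in $[-1+c,1-c]$. On that space, equipped with the matrix operator norm, $\Phi_U^k$ thus has norm at most $\min(1,C\sqrt N(1-c)^k)$. Summing over $k$ shows that $1+\Phi_U$ has an inverse on $z^\perp$ of norm at most $C\log N$.

Consider the following equations in a matrix $A$ and a scalar $t$:

$$A^{-1}-\Phi_U(A)-\varepsilon\hat M=tz,\qquad \langle z\hat M,A\rangle=0 .$$

They hold at $(A,t,\varepsilon)=(1,0,0)$. Since $\langle z\hat M,z\rangle\ge c$, their derivative in $(A,t)$ there has an inverse of norm at most $C\log N$. Their second derivatives are bounded for $\|A-1\|\le1/2$. The contraction mapping theorem gives a solution, analytic on the complex disc $|\varepsilon|\le c/\log^2N$, with $\|A-1\|\le C|\varepsilon|\log N$.

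Pair the first equation bilinearly with $zA$. Every term on the left vanishes, so $t\langle1,A\rangle=0$ and hence $t=0$. For $\varepsilon>0$, uniqueness in (10) gives $M_\varepsilon=\hat M^{1/2}A\hat M^{1/2}$. This proves the second bound.

By (11), $F_\varepsilon$ extends analytically to the disc, is $O(N)$ there, and equals $L-2N$ at zero. Cauchy's estimate for its 41st derivative proves the first bound. $\square$

Lemma 2(a), applied to a constant multiple of $H$, gives for $0<\varepsilon\le1$

$$\mathbb EF_\varepsilon=NG(\varepsilon)+\kappa(\varepsilon)+O(\varepsilon^{-10}/N). \tag{13}$$

Here $G(\varepsilon)=\frac12(\tau\otimes\tau)(f\log(\varepsilon^2+H(s)^2))$, and the contribution of $\mathcal E^c$ is absorbed in the error. The function $\kappa$ is a compactly supported distribution applied to $\frac12\log(1+x^2/\varepsilon^2)$, so it is real analytic on $(0,\infty)$. Both $G$ and $\kappa$ depend on the dimensions only through $\alpha$.

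**Lemma 5.** *We have $G(0+)=-2-(\log\tilde J^2)_{00}$. Uniformly under (1), as $\varepsilon\downarrow0$,*

$$\kappa(\varepsilon)\to\kappa_0:=-b-(\alpha+\beta)/p .$$

*Proof.* **The leading term.** Both $a$ and $a_\varepsilon$ are norm limits of polynomials in $s$ with planar coefficients, and so are their square roots. By Theorem 2 and uniqueness in Lemma 1, we may therefore take $u_i=a^{1/2}s_ia^{1/2}$.

Put $\lambda=-\tau(\omega\log a)$. The functional $\mathcal D(Z)=(\tau\otimes\tau)(f\log|Z|)$ is additive under multiplication by invertible elements (Fuglede and Kadison, 1952). With $X$ as in (4), it follows that

$$\mathcal D(X)=\mathcal D(fK)+\lambda,\qquad G(0+)=\mathcal D(H(s))=\mathcal D(X)+\lambda .$$

The corner $f$ has trace $2$. The semicircle law gives $\mathcal D(X)=-1$, and Lemma 1 gives $\mathcal D(fK)=(\log\tilde J^2)_{00}$. This proves the first assertion, including finiteness.

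**A series for $\kappa(\varepsilon)$.** The tuple $v_i=a_\varepsilon^{1/2}s_ia_\varepsilon^{1/2}$ is planar, and $\sum_iv_i^2=\omega(1-\varepsilon a_\varepsilon)$. For even $k$, put $\Theta_k(v)=\sum_{|w|=k}\tau(e_0v_wv_w)$. We claim that

$$\kappa(\varepsilon)=-\sum_{k=2,4,\dots}\frac{\Theta_k(v)}{k}. \tag{14}$$

For large $\varepsilon$, expand the logarithm and apply Wick's formula. Call a pair *twisted* if it joins two copies of $Y_i$, or two copies of $Y_i^t$. A pairing contributes at order $N^0$ exactly when the associated surface has Euler genus one.

The Euler genus is the rank over $\mathbb F_2$ of the intersection matrix of the pairs (Mohar, 1989). This symmetric matrix records twists on its diagonal and crossings off it. It has rank one exactly when there are twisted pairs, any two of them cross, and there are no other crossings. These diagrams are familiar from the first correction for the GOE (Mingo, 2019).

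Suppose there are $k$ twisted pairs. They are antipodal, and the gaps between their endpoints have even length, so $k$ is even. The noncrossing pairings in each gap, with their signs and powers of $\varepsilon$, sum to $a_\varepsilon$. The remaining diagram has $k/2$ free row indices and $k/2$ free column indices, and hence weight $(mn)^{k/2}/N^k=1$.

Rooting at a twisted endpoint changes the factor $1/(2r)$ attached to $H^{2r}$ into $1/(2k)$. The two starting blocks contribute equally by cyclicity. This proves (14) for large $\varepsilon$.

Near any $\varepsilon_0>0$, write $a_\varepsilon=a_{\varepsilon_0}^{1/2}(1+E)a_{\varepsilon_0}^{1/2}$, where $E$ is analytic and small. Cauchy–Schwarz bounds the $k$th term of (14) by

$$C\big[(1+\|E\|)^2\,\|1-\varepsilon_0a_{\varepsilon_0}\|\big]^k .$$

The series is therefore analytic near $\varepsilon_0$, and (14) holds for all $\varepsilon>0$.

**Comparison of $v$ with $u$.** Let $\varepsilon\le1$ and $A=a^{-1/2}a_\varepsilon a^{-1/2}$, so that $A^{-1}=\varepsilon a+\Phi_u(A)$. With $t=\|A\|$, this equation gives first $A\ge(t+C\varepsilon)^{-1}$ and then

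$$t^{-1}\ge c\varepsilon+(t+C\varepsilon)^{-1}.$$

Hence $c\le A\le C$. In particular, $|\Theta_k(v)|\le C(1-c\varepsilon)^k$.

Up to a block diagonal unitary conjugation, $v_i=A^{1/2}u_iA^{1/2}$. Let $P_A$ be the spectral resolution of $A$, and put $\pi(dx,dy)=\sum_i\tau(P_A(dx)u_iP_A(dy)u_i)$. Then

$$\sum_i\|v_i-u_i\|_2^2=\int(\sqrt{xy}-1)^2d\pi\le\int(xy-1)\log(xy)\,d\pi=-2\varepsilon\,\tau(\omega aA\log A)\le C\varepsilon .$$

It follows that $|\Theta_k(v)-\Theta_k(u)|\le C^k\sqrt\varepsilon$.

**Evaluation of $\Theta_k(u)$.** Let $\mathcal R$ reverse words, and let $r_j$ be its trace on $\mathcal H_j$. In (6), $\mathcal R$ acts by reversal on $\mathcal H_j$ and by an orthogonal map, reflection of partial pairings, on $\mathcal M_{kj}$. A symmetric partial pairing of $2k$ points with $2i$ unpaired points is determined by its left half, which may have any number $j\ge i$ of unpaired points. Thus

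$$\sum_j\dim\mathcal M_{kj}\sum_{i\le j}r_{2i}={\rm tr}\big(\mathcal R\mid(\mathbb R^p)^{\otimes2k}\big)=p^k=\sum_jd_j\dim\mathcal M_{kj}.$$

Induction gives $r_{2j}=d_j-d_{j-1}$. Apply $x\otimes y\mapsto\tau(xy)$ to (7), using $\varphi_h^*=\varphi_{\mathcal Rh}$ on even levels. We find

$$\Theta_k(u)=\alpha\sum_j(J^k)_{0,2j}\frac{d_j-d_{j-1}}{\sqrt{d_{2j}}}=O(k\rho^k).$$

Hence $\kappa_0=-\sum_{k=2,4,\dots}\Theta_k(u)/k$.

**Uniform control of the tail.** Choose an orthogonal $p\times p$ matrix $O$ with trace $\sqrt{p+2}$, which is possible since $p\ge3$. Its trace on $\mathcal H_{2j}$ is $d_j+d_{j-1}\ge|r_{2j}|$. Put $v'_i=\sum_jO_{ij}v_j$, and for even $k$ let

$$\Xi_k(v)=\sum_{|w|=k}\tau(e_0v_wv_w'^*).$$

The matrix $\Gamma(w,w')=\tau(e_0v_wv_{w'}^*)$ is planar and positive semidefinite. It acts in (6) as $\bigoplus_j1\otimes\Gamma_j$ with $\Gamma_j\ge0$. Therefore

$$|\Theta_k(v)|=|{\rm tr}(\Gamma\mathcal R)|\le\sum_j|r_j|\,{\rm tr}\,\Gamma_j\le{\rm tr}(\Gamma O^{\otimes k})=\Xi_k(v).$$

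Also $\Xi_k(v)=\tau(e_0\mathcal T^k(e_0))$, where $\mathcal T(x)=\sum_iv_ixv'_i$. By Cauchy–Schwarz and $\sum_iv_i^2\le\omega$, the map $\mathcal T$ is a self-adjoint $L^2$ contraction on block diagonal elements. So $\Xi_k(v)$ is nonincreasing in even $k$.

Equation (7) gives $\Xi_k(u)=O(k\rho^k)$. Hence $\Xi_k(v)\le Ck\rho^k+C^k\sqrt\varepsilon$. Choose an even $k_0$ close to a small constant times $\log(1/\varepsilon)$. For every $k\ge k_0$, we then have

$$|\Theta_k(v)|\le C\min\big(\varepsilon^c,(1-c\varepsilon)^k\big).$$

Splitting (14) at $k_0$ yields $|\kappa(\varepsilon)-\kappa_0|\le C\varepsilon^c\log(1/\varepsilon)$ for small $\varepsilon$. $\square$

### A.5 Proof of Theorem 1

Write $\|Y\|_F^2=\sum_i\|Y_i\|_F^2$, and set $\varepsilon_N=N^{-1/20}$. By Lemma 4,

$$L=2N+\bar F_{\varepsilon_N}+o_P(1). \tag{15}$$

**The mean.** For any $\varepsilon\le\varepsilon_N$, consider auxiliary data of size $(tm,tn)$, with the integer $t$ chosen so that $N'=tN\in[\varepsilon^{-40},2\varepsilon^{-40}]$. These data have the same functions $G$ and $\kappa$. For them, Lemma 4 gives $|\bar F_\varepsilon-\bar F_{\varepsilon/2}|\le C$ with probability at least $1/2$. By (12) and Chebyshev's inequality, the two means differ by at most $C/\varepsilon$. Equation (13) and Lemma 5 now give

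$$|\bar G(\varepsilon)-\bar G(\varepsilon/2)|\le C\varepsilon^{39}.$$

Summing over $\varepsilon=2^{-j}\varepsilon_N$ shows that $N|\bar G(\varepsilon_N)-G(0+)|\to0$. Returning to the original data, we obtain

$$2N+\mathbb E\bar F_{\varepsilon_N}=-N(\log\tilde J^2)_{00}+\kappa_0+o(1). \tag{16}$$

**The fluctuations.** Let $\Psi$ be $\bar F_{\varepsilon_N}-\|Y\|_F^2/p$ minus its mean. Let $Y'$ be an independent copy of $Y$. The Gaussian covariance identity, used as in Chatterjee (2009), gives

$$\mathbb E[\Psi h(\Psi)]=\mathbb E[Vh'(\Psi)],\qquad V=\frac1N\int_0^1\big\langle\nabla\Psi(Y),\nabla\Psi(tY+\sqrt{1-t^2}\,Y')\big\rangle_F\,dt. \tag{17}$$

Fix $r$, and let $g_i^{(r)}$ be the truncation of $g_i$ at length $r$. Apply Lemma 2(b) to $e_0a^{(k)}s_ia^{(k)}-g_i^{(r)}$, with $k$ as in Theorem 3. Together with Theorems 2 and 3 and Lemma 4, this shows that

$$\|\nabla_{Y_i}\Psi-2(g_i^{(r)}(S)-Y_i/p)\|\le Ce^{-cr}+o(1)$$

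outside an event of probability $O(N^{-1/2})$. Here $g_i^{(r)}(S)$ is identified with its upper right block. By (12), the exceptional event is negligible in mean square, because $\varepsilon_N^{-2}N^{-1/2}\to0$. We may thus replace the gradients in $V$ by these polynomials, with an $L^1$ error of $Ce^{-cr}+o(1)$.

Normalized traces of fixed polynomials in $(Y,Y')$ differ from their free values by $o(1)$ in $L^1$, by Wick's formula and the Poincaré inequality. If $s'$ is a free copy of $s$ and $|w|$ is odd, then

$$\tau\big(W_w(s)^*e_0W_{w'}(ts+\sqrt{1-t^2}\,s')\big)=t^{|w|}\delta_{ww'} .$$

The linear term of $g_i$ is $e_0s_i/p$, which is cancelled by $Y_i/p$. Letting $r\to\infty$ gives, in $L^1$,

$$V=4\sum_{k\ge2}\int_0^1t^{2k-1}dt\sum_{|w|=2k}\tau(e_0u_w)^2+o(1)=\sigma^2+o(1).$$

Taking $h(x)=e^{\mathrm i\theta x}$ in (17), the characteristic function $\phi$ of $\Psi$ satisfies $\phi'(\theta)=-\theta\sigma^2\phi(\theta)+o(1)$, locally uniformly. Since $\sigma^2\ge\alpha^2(J^2)_{00}^2\ge c$, we conclude that $\Psi/\sigma\to N(0,1)$. By (15) and (16),

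$$L=-N(\log\tilde J^2)_{00}+\kappa_0+(\|Y\|_F^2/p-N)+\Psi+o_P(1). \tag{18}$$

**The diagonal model.** Let $Q_{rs}=\sum_iY_i(r,s)^2$ and $P=Q/\|Y\|_F^2$. Write the row and column sums of $P$ as $(1+\xi_r)/m$ and $(1+\xi'_s)/n$. The entries of $Q$ are independent $\chi^2_p/N$ variables. Hence $\|Y\|_F^2=pN+O_P(1)$ and $\|Q-\mathbb EQ\|=O_P(N^{-1/2})$, and

$$
\begin{gathered}
\|P-\mathbf 1\mathbf 1^t/(mn)\|=o_P(1/N),\qquad \|\xi\|_\infty+\|\xi'\|_\infty=o_P(1),\\
\|\xi\|_2^2=2\alpha^2/p+o_P(1),\qquad \|\xi'\|_2^2=2\beta^2/p+o_P(1).
\end{gathered} \tag{19}
$$

We have $L_0=N\log(\|Y\|_F^2/N)+N\min_{x,y}\psi(x,y)$, where

$$\psi(x,y)=\sum_{r,s}P_{rs}e^{x_r+y_s}-\frac1m\sum_rx_r-\frac1n\sum_sy_s .$$

Evaluate this convex function at $x_r=-\log(1+\xi_r)$ and $y_s=-\log(1+\xi'_s)$. Both $\xi$ and $\xi'$ sum to zero. By (19), the value is $1-(\alpha+\beta)/(pN)+o_P(1/N)$, and the gradient has Euclidean norm $o_P(1/N)$.

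The function $\psi$ is constant along $(\mathbf 1,-\mathbf 1)$. Modulo this direction, (19) bounds its Hessian below by $c/N$ on the unit ball about the chosen point. The minimum therefore differs from the value above by $o_P(1/N)$. Consequently

$$L_0=N(1+\log p)+(\|Y\|_F^2/p-N)-(\alpha+\beta)/p+o_P(1). \tag{20}$$

Subtracting (18) gives $T/(pN)=N\mu+b-\Psi+o_P(1)$. $\square$

### A.6 Proof of Theorem 4

By diagonal invariance, we may write $Y_i=R_{\rm r}^{1/2}Z_iR_{\rm c}^{1/2}$, where $Z$ has independent $N(0,1/N)$ entries. Equivariance of the unrestricted model gives $L(Y)=L(Z)-\delta$. It remains to show that $L_0(Y)=L_0(Z)+o_P(1)$.

A correlation matrix $R$ with eigenvalues $\lambda_j$ has $-\log|R|=\sum_j(\lambda_j-1-\log\lambda_j)$. Boundedness of $\delta$ thus bounds $\|R-I\|_F$ and $\|R^{1/2}-I\|_F$ for both factors. Hence $\|Y-Z\|_F=O_P(1)$. All entries of $Y$ and $Z$ have variance $1/N$, so their maximum is $o_P(1)$. It follows that $\|Q(Y)-Q(Z)\|_F=o_P(1)$.

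The $r$th row sums of $Q(Y)$ and $Q(Z)$ have equal means. Their difference is a Gaussian quadratic form with variance at most

$$C\big(N^{-2}+N^{-1}\|(R_{\rm r}^{1/2}-I)_{\cdot r}\|_2^2\big).$$

These variances sum to $O(1/N)$, and the same holds for columns. Finally, $\|Y\|_F^2-\|Z\|_F^2$ has mean zero and variance

$$2pN^{-2}\|R_{\rm c}\otimes R_{\rm r}-I\|_F^2=O(1/N).$$

So (19) and (20) hold for $Y$, and $L_0(Y)=L_0(Z)+o_P(1)$. Theorem 1 applied to $Z$ completes the proof. $\square$
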